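# How Often Must Bandwidth Be Reallocated in Peer-to-Peer File Transfer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a file to $N$ peers over an overlay limited by uplink and downlink capacities, and the weighted sum download time (WSDT) is to be minimized. Earlier work treats two extremes, in which link rates are either fixed once or changed at will. This paper determines the worst-case ratio between the best schedule with $m$ phases of constant link rates and the best unrestricted schedule. The setting is the fluid model with network coding, where peers stay until the end and each peer's downlink is at least its uplink. For $m=1$ the ratio is exactly the harmonic number $H_N$. For equal weights it is $1+1/m+O(1/N)$, uniformly in $m$. For arbitrary weights and $m\le N^{1-\delta}$, with $\delta>0$ fixed, its excess over one is asymptotic to $\gamma(L)-1$, where $L=\ln(N/m)/m$. Here $\gamma(L)=(e^L-1)/L$ for $L\le\ln2$, and $\gamma(L)=(L+1-\ln2)^2/L$ otherwise.

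## I. Introduction

In a peer-to-peer (P2P) file transfer, the receivers lend their uplinks to one another. Download times then depend on how each uplink is divided among the receivers, and on how this division changes over time.

When only the last download time matters, one fixed division suffices. The optimum is known from Mutualcast [1] and from the analyses in [2], [3]. The sum of the download times behaves differently, because it pays to serve some peers first. Wu, Hu, Li and Chou [4] describe the achievable times for a given finishing order by linear inequalities, with one allocation between each pair of consecutive completions. The average finish time is studied further in [5], [6].

Xie, van der Schaar and Wesel [7] include downlink limits and weights. They compare a *static* scenario, which keeps one allocation throughout, with a *dynamic* scenario, which may reallocate without restriction. In their simulations reallocation can roughly halve the WSDT, and it sometimes does slightly better when the weights differ. They give no bound on this gain.

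The closest scheduling model has jobs that share a divisible resource subject to individual rate limits [8], [9]; see [10] for general rate polytopes. The algorithms there may also change rates at every completion.

Each reallocation, however, requires the overlay to agree on new link rates. This paper asks how much is lost if only a few reallocations are allowed. As in [7], the nodes cooperate, and a central scheduler knows all capacities and weights.

## II. Main Contribution

Call a time interval with constant link rates a *phase*. Let $\mathrm{OPT}_m$ be the infimum of the WSDT over schedules with at most $m$ phases, and let $\mathrm{OPT}$ be the dynamic optimum. Define
$$\Gamma(N,m)=\sup\ \mathrm{OPT}_m/\mathrm{OPT},$$
where the supremum is over all positive weights and all $N$-peer networks in which each peer's downlink is at least its uplink. Define $\Gamma_{=}(N,m)$ in the same way for equal weights.

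Section IV settles the comparison made in [7]:
$$\Gamma(N,1)=H_N=\sum_{k=1}^N\frac1k,\qquad \Gamma_=(N,1)=\frac{2N}{N+1}.$$
The observed factor of two is therefore a true limit for equal weights, but not for general weights.

Section V treats $m$ phases with arbitrary weights. The answer is governed by
$$\gamma(L)=\begin{cases}(e^L-1)/L,&0<L\le\ln2,\\ (L+1-\ln2)^2/L,&L\ge\ln2,\end{cases}$$
evaluated at $L=\ln(N/m)/m$. It is asymptotically exact for $m\le N^{1-\delta}$. Some limiting values follow.

| $m/\log_2N$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\lim_{N\to\infty}\Gamma(N,m)$ | 3.42 | 2.07 | 1.44 | 1.20 | 1.09 |

The two branches of $\gamma$ come from different schedules. Above about $\log_2N$ phases, it suffices to let peers finish in batches at the ends of phases. Below that number, completions are staggered inside each phase, even though this leaves reserved links idle.

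Section VI proves $\Gamma_=(N,m)=1+1/m+O(1/N)$. Thus one reallocation lowers the limiting worst case from $2$ to $3/2$.

Several ingredients are classical. Randomly shifted geometric time intervals, which give the first branch of $\gamma$, are standard in min-sum scheduling [11], [12]. Reciprocal-time budgets like the one in Lemma 3 appear in priority encoding transmission [13] and harmonic broadcasting [14]. For a single server, the values $H_N$ and $1+1/m$ are elementary. The contribution here is the sharp tradeoff, together with upper bounds that hold for heterogeneous networks with relaying, storage and coding.

Section III gives the model, and Section VII concludes.

## III. Schedules with a Limited Number of Phases

### A. Download Times and Cuts

The file has size 1. The source $s$ has uplink $U_s>0$. Peer $j$ has weight $W_j>0$, finite uplink $U_j\ge0$, and downlink $D_j\in(0,\infty]$. As in [7], we assume $U_j\le D_j$. Write
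$$U=\sum_jU_j,\qquad C=U_s+U,\qquad \bar t=\max(1/U_s,\ N/C).$$

An *allocation* $r$ is a vector of nonnegative link rates $r_{u\to v}$ obeying all uplink and downlink limits. The allocations form a convex set containing 0. For a set $S$ of peers, $r(S)$ denotes the total rate on links entering $S$.

A *schedule* uses allocation $r^l$ in phase $(t_{l-1},t_l]$, where $t_0=0$. There are finitely many phases, and the last is unbounded. Finished peers may go on uploading.

Download times are defined by the time-expanded graph [4], [7]. It has one copy of the network for each phase, with link capacities equal to rate times duration. Memory edges of infinite capacity lead from each copy of a node to the next. Peer $j$ has finished by time $t$ if this graph, truncated at $t$, carries a unit flow from the source to $j$. By max-flow min-cut, for $t$ in phase $l$ this means
$$\sum_{i<l}(t_i-t_{i-1})\,r^i(S_i)+(t-t_{l-1})\,r^l(S_l)\ge1\quad\text{for all }S_1\supseteq\dots\supseteq S_l\ni j. \tag{1}$$
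The least such $t$ is the download time $T_j$, and the WSDT is $\sum_jW_jT_j$.

Subdividing a phase does not change (1): among the sets used on its pieces, one may keep the set with the smallest cut. After subdividing at all the $T_j$, the multicast theorem [15], [16] shows that linear network coding attains these times simultaneously.

Let $V_{a,b}$ be the vector of link volumes that a schedule provides during $(a,b]$. Subdivision also shows that, for every partition $0=x_0<\dots<x_l=T_j$,
$$\sum_{i\le l}V_{x_{i-1},x_i}(S_i)\ge1\quad\text{for all }S_1\supseteq\dots\supseteq S_l\ni j. \tag{2}$$
If the peers are numbered in finishing order, the singleton cuts and the cut around all peers give
$$T_k\ge\max(1/D_k,\ 1/U_s,\ k/C). \tag{3}$$

### B. Depth-2 Allocations

**Lemma 1 (Imposing the Downlink Limits).** *Suppose that link rates $r$ obey the uplink limits and satisfy $r_{i\to j}\le r_{s\to i}$ for all peers $i\ne j$. Let $d_j$ be the total rate entering $j$. Then some allocation $r'$ has $r'(S)\ge\min(D_j,d_j)$ whenever $j\in S$.*

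*Proof.* If $d_j>D_j$, reduce the rates from other peers into $j$, and then if necessary the rate from the source, until the total is $D_j$. A reduced source rate equals $D_j\ge U_j$, so it still dominates every rate leaving $j$. Hence $r'_{i\to j}\le r'_{s\to i}$ for all $i\ne j$.

Let $j\in S$. The link $s\to j$ enters $S$, and for each $i\ne j$ so does one of $s\to i$ and $i\to j$. These links have total rate at least $\min(D_j,d_j)$. ∎

Mutualcast [1] supplies rates of this form with $d_j=\min(U_s,C/N)=1/\bar t$ for every $j$. Hence there is an allocation $r^*$ with
$$r^*(S)\ge\min(D_j,1/\bar t)\quad\text{whenever }j\in S. \tag{4}$$

### C. The Client-Server Network

All lower bounds on $\Gamma$ and $\Gamma_=$ use the *client-server network*, which has $U_s=1$, $U_j=0$ and $D_j=\infty$. Number its peers so that $W_1\ge\dots\ge W_N$, and put $R_j=\sum_{i\ge j}W_i$. Serving them one at a time costs $\sum_jjW_j=\sum_jR_j$.

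For example, take the weights $1,\frac14,\frac19$. Three phases give WSDT $11/6\approx1.83$. The static rates $\frac6{11},\frac3{11},\frac2{11}$ give $121/36\approx3.36$. With two phases, one can serve peer 1 alone and then split the uplink in the ratio $3:2$, which gives $37/18\approx2.06$.

A *block schedule* serves consecutive blocks of peers, one block per phase. For a block $\{a+1,\dots,b\}$, it chooses $0<\tau_{a+1}\le\dots\le\tau_b$, sets $\sigma=\sum_j1/\tau_j$, and gives peer $j$ the rate $1/(\sigma\tau_j)$. The phase lasts $\sigma\tau_b$ and contributes
$$\Big(\sum_{a<j\le b}\frac1{\tau_j}\Big)\Big(\sum_{a<j\le b}W_j\tau_j+R_{b+1}\tau_b\Big) \tag{5}$$
to the WSDT. The next lemma shows that spreading a download over several phases does not help in this network.

**Lemma 2 (Block Schedules Suffice).** *In the client-server network, every $m$-phase schedule with finite WSDT can be replaced by a block schedule with at most $m$ blocks and no larger WSDT. Splitting a block in two, with the same $\tau_j$, does not increase the WSDT.*

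*Proof.* Let $\tau_{jl}$ be the time that peer $j$ spends unfinished in phase $l$, and let $v_{jl}$ be the volume it receives in that time. Put $A_l=\sum_jW_j\tau_{jl}$. Below, omit terms with $\tau_{jl}=0$. Since $\sum_jv_{jl}/\tau_{jl}\le1$ and $\sum_lv_{jl}=1$,
$$\mathrm{WSDT}=\sum_lA_l\ \ge\ \sum_j\sum_lv_{jl}\frac{A_l}{\tau_{jl}}\ \ge\ \sum_j\min_l\frac{A_l}{\tau_{jl}}.$$
Assign each $j$ to a group $G_l$ for which $l$ attains this minimum, and set $\tau_j=\tau_{jl}$. With $\sigma_l=\sum_{j\in G_l}1/\tau_j$, the last sum equals $\sum_l\sigma_lA_l$.

Now serve the nonempty groups in order, at rates $1/(\sigma_l\tau_j)$. A peer $i$ in a group later than $G_l$ was unfinished throughout the original phase $l$, so $\tau_{il}\ge\max_{j\in G_l}\tau_j$. The new phase for $G_l$ therefore contributes at most $\sigma_lA_l$. The peers differ only in weight, so the $k$-th finishing position can be given to peer $k$ at no extra cost. The result is a block schedule.

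Finally, split a block after peer $i$, so that $\sigma=\sigma'+\sigma''$. Measured from the start of the block, the new finishing times are $\sigma'\tau_j$ for $j\le i$ and $\sigma'\tau_i+\sigma''\tau_j$ for $j>i$. Each is at most $\sigma\tau_j$. ∎

## IV. The Static Case

**Theorem 1 (Loss of a Static Allocation).** *For every $N$, $\Gamma(N,1)=H_N$ and $\Gamma_=(N,1)=2N/(N+1)$. Moreover, for every schedule there is a static allocation that multiplies each download time by at most $H_N$.*

*Proof.* **(Achievability)** Number the peers in the finishing order of the given schedule. Put
$$\rho_k=\frac{\min(U_s,C/k)}{H_N},\qquad \sigma=\sum_k\rho_k.$$
Since $k\rho_k\ge\rho_1$, we have $\rho_1/\sigma\le1/H_N$. Since $\rho_1=(C-U)/H_N$, we also have $\sigma\le C-U/H_N$.

We relay in proportion to the target rates, as in [7, Sec. V]. With $\xi=1/\max(\sigma,U)$, set
$$r_{s\to i}=\xi U_i\rho_1+(1-\xi U)\rho_i,\qquad r_{i\to j}=\xi U_i\rho_j.$$
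Then $r_{i\to j}\le r_{s\to i}$, peer $i$ uploads at most $U_i$, and peer $j$ receives at least $\rho_j$. If $\sigma\le U$, the source uploads $\rho_1\le U_s$. Otherwise it uploads
$$U\rho_1/\sigma+\sigma-U\le C-U=U_s.$$
By Lemma 1 and (3), a static allocation finishes each peer $k$ by time $\max(1/D_k,1/\rho_k)\le H_NT_k$.

For equal weights, use $r^*$. By (3) and (4), it delays peer $k$ by at most $(N-k)/C$. The total delay is at most $N(N-1)/(2C)$, whereas $\sum_kT_k\ge N(N+1)/(2C)$. The ratio is thus at most $2N/(N+1)$.

**(Converse)** In the client-server network, Cauchy–Schwarz gives $\mathrm{OPT}_1\ge(\sum_k\sqrt{W_k})^2$, while $\mathrm{OPT}\le\sum_kkW_k$. The choices $W_k=1/k^2$ and $W_k=1$ give the two stated values. ∎

## V. Several Phases with Arbitrary Weights

### A. Merging Many Phases into One

Averaging a schedule over an interval produces one phase, but it can postpone every completion to the end of that interval. We instead superpose the averages over several initial segments of the interval. Call peer $j$ *fast* if $D_j>1/\bar t$.

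**Lemma 3 (Merging).** *Take a schedule with download times $T_j$, and points $0=x_0<\dots<x_n$. For each $l$, let $\tau_l$ be a positive nondecreasing function on $(x_{l-1},x_l]$ with*
$$\mu_l:=\int_{x_{l-1}}^{x_l}\frac{dx}{\tau_l(x)}\le1.$$
*There are rate vectors $r^l$, each equal to $\mu_l$ times an allocation, with the following properties. Consider any new schedule whose phase $l$, for $l\le n$, lasts $\tau_l(x_l)$ and has rates at least $r^l$.*

*(a) A peer with $T_j\in(x_{l-1},x_l]$ finishes within time $\tau_l(T_j)$ of the start of phase $l$.*

*(b) Suppose that phase $n+1$ uses $r^*$ forever. A peer with $T_j>x_n$ finishes within time $\bar t$ of the start of that phase if it is fast, and within time $T_j-x_n$ otherwise.*

*Proof.* Fix $l$ and put $y_0=x_{l-1}$. Let $y_1<\dots<y_p=x_l$ consist of $x_l$ and the download times in $(x_{l-1},x_l]$. Define
$$\nu_i=\frac1{\tau_l(y_i)}-\frac1{\tau_l(y_{i+1})}\ge0,\qquad r^l=\sum_{i=1}^p\nu_iV_{y_0,y_i},$$
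with $1/\tau_l(y_{p+1})$ read as 0. Each $V_{y_0,y_i}$ is $y_i-y_0$ times an allocation, and
$$\sum_i\nu_i(y_i-y_0)=\sum_i\frac{y_i-y_{i-1}}{\tau_l(y_i)}\le\mu_l.$$
So $r^l$ is $\mu_l$ times an allocation. Also, on every link,
$$\tau_l(y_i)\,r^l\ \ge\ \tau_l(y_i)\sum_{k\ge i}\nu_kV_{y_0,y_i}=V_{y_0,y_i}.$$
Thus the whole new phase $l$ provides at least $V_{x_{l-1},x_l}$, and its first $\tau_l(T_j)$ time units provide at least $V_{x_{l-1},T_j}$. Now (2) for the old schedule implies (1) for the new one, which proves (a).

For a fast peer, (b) follows from (4) alone. For any other peer, apply (2) with last set $\{j\}$:
$$\sum_{l\le n}V_{x_{l-1},x_l}(S_l)+D_j(T_j-x_n)\ge1.$$
Since $r^*(S_{n+1})\ge D_j$ whenever $j\in S_{n+1}$, condition (1) follows. ∎

In particular, take the $x_l$ to be the distinct download times and $\tau_l\equiv x_l-x_{l-1}$. This recovers the observation of [4] that phases need end only at completions. For each finishing order, minimizing the WSDT is then a linear program in the phase lengths and link volumes. Hence $\mathrm{OPT}$ is attained.

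### B. Upper Bounds

The first bound is suited to small $m$.

**Lemma 4 (Few Phases).** *If $m\le\log_2N$, every schedule can be replaced by an $m$-phase schedule that multiplies each download time by at most $(\ln N)/m+3$.*

*Proof.* Put $b=N^{1/m}\ge2$, $c=\ln b+3$ and $a=\bar t/N$. By (3), every $T_j\ge1/U_s\ge a$. Set $x_0=0$ and $x_l=ab^l$ for $1\le l\le m$, and define
$$\tau_l(x)=c\big[\min(\max(x,a),\,x_l/2)-x_{l-1}/2\big].$$
Then $c\mu_1=2+\ln(b/2)$, and $c\mu_l=\ln(b-1)+b/(b-1)$ for $l\ge2$. Both are at most $c-1$. We may therefore use the allocations $r^l+r^*/c$ in Lemma 3, and let the last phase run forever.

Phase $l$ starts at time $cx_{l-1}/2$. By Lemma 3(a), a peer with $T_j\le x_m=\bar t$ finishes by $cT_j$. For any other peer, the term $r^*/c$ alone gives a download time of at most $c\max(1/D_j,\bar t)\le cT_j$. ∎

Small downlinks can spread the download times over arbitrarily many scales. The next lemma will allow one closing phase to handle all the late completions.

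**Lemma 5 (Late Fast Peers).** *In an optimal dynamic schedule, let $Y(x)$ be the total weight of the fast peers with $T_j>x$. Then $\bar t\,Y(x)\le e^{1-x/\bar t}\,\mathrm{OPT}$ for $x\ge\bar t$.*

*Proof.* Let $J(x)=\sum_{j\text{ fast}}W_j(T_j-x)^+$. For $x>0$, apply Lemma 3 to the partition formed by $x$ and the download times below it, with $\tau_l\equiv x_l-x_{l-1}$, and close with $r^*$. The peers counted in $Y(x)$ now finish by $x+\bar t$, and no other peer is delayed. Optimality forces $J(x)\le\bar t\,Y(x)$.

The function $J$ is continuous and piecewise linear, with $J'=-Y$. Hence $J(x)\le e^{-x/\bar t}J(0)\le e^{-x/\bar t}\,\mathrm{OPT}$. Finally, $\bar t\,Y(x)\le J(x-\bar t)$. ∎

**Lemma 6 (Many Phases).** *For every integer $k$ with $1\le k\le\min(N,m-3)$,*
$$\Gamma(N,m)\le\gamma(\lambda)+\frac1m,\qquad\text{where }\lambda=\frac{\ln\big((N/k)(1+\ln m)\big)}{m-k-2}.$$

*Proof.* Take an optimal dynamic schedule, with the peers numbered in finishing order. By (3), $T_k\ge k\bar t/N$. Choose $\omega$ uniformly in $[0,1)$ and form the grid $z_l=T_ke^{(l-\omega)\lambda}$, $l\in\mathbb Z$. Put
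$$b=e^\lambda,\qquad\kappa=\max(1,b/2),\qquad c=\ln\kappa+b/\kappa-1,\qquad\eta=\frac{c\kappa}{b-1}.$$
For $x\in(z_{l-1},z_l]$, define
$$\tau(x)=c\min(x,\kappa z_{l-1}),\qquad F(x)=\eta z_{l-1}+\tau(x).$$

The integral of $1/\tau$ over each grid interval is 1. Since $\tau$ is nondecreasing there, $\tau(x)\ge x-z_{l-1}$. Also $\tau(z_l)=\eta(z_l-z_{l-1})$, so $\eta\ge1$. Consequently
$$F(x)\ge\eta z_i+(x-z_i)\ge x\quad\text{for every grid point }z_i<x. \tag{6}$$
For fixed $x$, the variable $\ln(x/z_{l-1})$ is uniform on $(0,\lambda]$. Therefore
$$\frac{\mathbb E F(x)}x=\frac1\lambda\int_1^b\frac{\eta+c\min(y,\kappa)}{y^2}\,dy=\frac{c(1+\ln\kappa)}\lambda=\gamma(\lambda). \tag{7}$$

Let $n=m-k-1$, and apply Lemma 3 as follows.

1. Divide $(0,z_0]$ at the download times. On each of the at most $k$ pieces, use the constant function equal to its length.
2. Use $\tau$ on the $n$ grid intervals between $z_0$ and $z_n$.
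3. Close with $r^*$.

This takes at most $m$ phases. For $0\le l\le n$, the phase that follows the grid point $z_l$ starts at time $z_0+\eta(z_l-z_0)\le\eta z_l$. By Lemma 3 and (6), each peer finishes by $F(T_j)$, except that a fast peer with $T_j>z_n$ may need an additional time $\bar t$.

The choice of $\lambda$ gives $z_n\ge T_ke^{(n-1)\lambda}\ge\bar t(1+\ln m)$. By Lemma 5, the additional time costs at most $\mathrm{OPT}/m$. By (7), some value of $\omega$ has $\sum_jW_jF(T_j)\le\gamma(\lambda)\,\mathrm{OPT}$. ∎

### C. A Matching Lower Bound

Put $g(\lambda)=\lambda\gamma(\lambda)$ and $g(0)=0$. The derivative of $g$ is $e^\lambda$ up to $\ln2$ and $2(\lambda+1-\ln2)$ afterwards. Hence $g$ is strictly convex, with $g'(0)=1$.

**Lemma 7 (Inverse-Square Weights).** *Let $n=\lfloor N/3\rfloor\ge m$ and $\Lambda=\ln(1+n/m)$. Then*
$$\Gamma(N,m)-1\ \ge\ \frac{\Lambda\,(\gamma(\Lambda/m)-1)-1/m}{\Lambda+3}.$$

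*Proof.* In the client-server network, take
$$W_j=\frac1{m+j-1}-\frac1{m+j}\quad(j\le n),\qquad W_j=\frac1{(m+n)(N-n)}\quad(j>n).$$
These weights are nonincreasing because $N-n\ge m+n$. For $j\le n+1$ we have $R_j=1/(m+j-1)$. Moreover,
$$E:=\sum_{j>n}R_j=\frac{N-n+1}{2(m+n)}\le2,\qquad \mathrm{OPT}\le\sum_jR_j\le\Lambda+\frac1m+E. \tag{8}$$

By Lemma 2, it suffices to bound the cost of block schedules in which peers $1,\dots,n$ form at most $m$ blocks and every later peer is alone. The later peers contribute $E$.

Consider a block $\{a+1,\dots,b\}$ with $b\le n$. Put $\alpha=m+a$ and $\beta=m+b$, and let $\tau(x)=\tau_j$ on $(m+j-1,m+j]$. Its contribution (5) equals
$$\Big(\int_\alpha^\beta\frac{dx}{\tau(x)}\Big)\Big(\int_\alpha^\beta\frac{\tau(x)}{x^2}\,dx+\frac{\tau(\beta)}\beta\Big). \tag{9}$$
Let $u=\max(\alpha,\beta/2)$. Define $w(x)=x^{-2}$ on $(\alpha,u]$ and $w(x)=1/(u(\beta-u))$ on $(u,\beta]$. Since $\beta-u\le u$, the function $w(x)-x^{-2}$ is nonnegative, and its integral is $1/\beta$. As $\tau(x)\le\tau(\beta)$, the second factor of (9) is at least $\int w\tau$. By Cauchy–Schwarz, (9) is at least
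$$\Big(\int_\alpha^\beta\sqrt{w}\Big)^2=\Big(\ln\frac u\alpha+\sqrt{\frac\beta u-1}\Big)^2=g\Big(\ln\frac\beta\alpha\Big).$$

The numbers $\ln(\beta/\alpha)$ sum to $\Lambda$ over the blocks. Convexity of $g$ gives
$$\mathrm{OPT}_m\ge m\,g(\Lambda/m)+E=\Lambda\gamma(\Lambda/m)+E.$$
Comparing with (8) proves the lemma when its numerator is positive. Otherwise the lemma follows from $\Gamma\ge1$. ∎

If all peers of a block finish together, then (9) equals $\beta/\alpha-1$. For fixed $m$, such batch schedules lose a factor of at least $N^{1/m-o(1)}$ on this instance. Staggered completions are what reduce the loss to a logarithm.

### D. The Tradeoff

**Theorem 2 (Arbitrary Weights).** *Fix $\delta\in(0,1)$. As $N\to\infty$, uniformly for $1\le m\le N^{1-\delta}$,*
$$\Gamma(N,m)-1=(1+o(1))\big(\gamma(L)-1\big),\qquad L=\frac{\ln(N/m)}m.$$

*Proof.* The function $(\gamma(L)-1)/L$ is continuous and positive. It tends to $1/2$ as $L\to0$ and to 1 as $L\to\infty$. Hence $\gamma(L)-1=\Theta(L)$. Also, replacing $L$ by $(1+o(1))L$ multiplies $\gamma(L)-1$ by $1+o(1)$, uniformly in $L$. In the stated range, $\ln(N/m)\ge\delta\ln N$, so $1/m=o(L)$.

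**(Converse)** In Lemma 7 we have $\Lambda\to\infty$ and $\Lambda/m=(1+o(1))L$. This gives the lower bound.

**(Achievability)** It suffices to consider sequences along which $m$ is constant or tends to infinity. In the first case, Lemma 4 gives
$$\Gamma(N,m)-1\le(\ln N)/m+2=(1+o(1))(\gamma(L)-1).$$
In the second case, use Lemma 6 with $k=\lceil m/\ln N\rceil$. Then $k=o(m)$ and $N/m\le N/k\le(N/m)\ln N$, so $\lambda=(1+o(1))L$. ∎

Since $\gamma$ is strictly increasing and $\Gamma$ is nonincreasing in $m$, the theorem can be inverted.

**Corollary 1.** *For fixed $\varepsilon>0$, the least number of phases that guarantees a WSDT within a factor $1+\varepsilon$ of the dynamic optimum is*
$$(1+o(1))\,\frac{\ln N}{\gamma^{-1}(1+\varepsilon)}\qquad(N\to\infty).$$
*For small $\varepsilon$, $\gamma^{-1}(1+\varepsilon)=2\varepsilon+O(\varepsilon^2)$.*

## VI. Several Phases with Equal Weights

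### A. Download Plans

A *plan* specifies only download rates $d_j(t)\in[0,D_j]$, constant in each phase, with $\sum_jd_j(t)\le C$. Peer $j$ finishes when $\int d_j$ reaches 1. A plan ignores whether the uploaders hold useful data. The next lemma shows that this can be repaired without adding a phase.

**Lemma 8 (Realizing a Plan).** *Suppose that the first phase of a plan has finite length $t_1\ge1/U_s$ and delivers a volume $v_j\le1$ to each peer $j$. Then a schedule with the same number of phases finishes every peer at most $2/C$ later than the plan does.*

*Proof.* Lengthen the first phase to $t'=t_1+2/C$. If $U\le U_s$, put $\xi=1/C$. Otherwise put $\xi=\min(1/U,\ t'/(Ct_1))$. In both cases,
$$1/C\le\xi\le2/C,\qquad\xi U\le1,\qquad\xi Ct_1\le t'.$$
In the first phase, give the link $s\to j$ the volume $\xi U_j+(1-\xi U)v_j$, and give the link $i\to j$ the volume $\xi U_iv_j$.

Since $\sum_jv_j\le Ct_1$, peer $i$ uploads at most $U_it'$. Peer $j$ downloads at most $v_j+\xi U_j\le D_jt'$. The source uploads at most $\xi U+(1-\xi U)Ct_1$. For the three possible values of $\xi$, this equals
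$$U/C+U_st_1,\qquad 1,\qquad\text{or}\qquad \xi U+Ct_1-Ut',$$
and in each case it is at most $U_st'$.

In later phases, use $r_{s\to j}=U_sd_j/C$ and $r_{i\to j}=U_id_j/C$. These rates obey all the limits.

Put $\alpha_j=\xi v_j+(1-v_j)/C\le\xi$. By the planned finishing time of $j$ plus $2/C$, each link $i\to j$ has provided the volume $\alpha_jU_i$. Peer $i$ received at least this much from the source in the first phase, so all of it can carry flow to $j$. The direct link has provided at least $\alpha_jU_j+(1-\xi U)v_j+(1-v_j)U_s/C$. These amounts sum to 1. ∎

Let $p_j=1/D_j$. The following is a truncated form of the mean-busy-time bound of parallel scheduling [17]; compare [9, Proposition 1].

**Lemma 9 (A Bound on the Sum).** *For every schedule and every $z>0$,*
$$\sum_jT_j\ \ge\sum_{p_j\le z}\Big(z+\frac{p_j}2\Big)+\sum_{p_j>z}\Big(p_j+\frac{z^2}{2p_j}\Big)-\frac{Cz^2}2.$$

*Proof.* Let $d_j(t)$ be the rate entering $j$, cut off when its integral reaches 1. This happens by time $T_j$. Since $d_j\le1/p_j$, the integral $\int(z-t)^+d_j(t)\,dt$ is at least the average of $(z-t)^+$ over $[T_j-p_j,T_j]$. For $p_j=0$, read this average as $(z-T_j)^+$.

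The sum of $T_j$ and this average is nondecreasing in $T_j$, so it is at least its value at $T_j=p_j$. That value is the term displayed for peer $j$. Sum over $j$ and use $\sum_jd_j\le C$. ∎

### B. The Tradeoff

The proof uses two constructions. Rounding an optimal schedule to a shifted grid works when the downlinks or the source impose enough delay. Otherwise the downlinks are fast enough to pack the downloads directly into equal phases.

**Theorem 3 (Equal Weights).** *There is an absolute constant $K$ such that, for all $N$ and $m$,*
$$\Big(1+\frac1m\Big)\frac N{N+1}\ \le\ \Gamma_=(N,m)\ \le\ 1+\frac1m+\frac KN.$$

*Proof.* **(Converse)** Take the client-server network with unit weights. By Cauchy–Schwarz and (5), a block of $n_l$ peers contributes at least $n_l^2+n_l\sum_{i>l}n_i$. By Lemma 2,
$$\mathrm{OPT}_m\ge\min\tfrac12\Big(N^2+\sum_ln_l^2\Big)\ge\frac{N^2}2\Big(1+\frac1m\Big),$$
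whereas $\mathrm{OPT}\le N(N+1)/2$.

**(Achievability)** Theorem 1 covers $m=1$, so let $m\ge2$. Choose the time unit so that $C=N$, and put
$$h=1/m,\qquad\theta=1/U_s,\qquad P=\frac1N\sum_jp_j.$$
If $\theta\ge1$, then $r^*$ is optimal by (3) and (4). Assume $\theta<1$. Since $p+1/(2p)\ge1+p/2$, Lemma 9 with $z=1$ gives
$$\mathrm{OPT}\ge N(1+P)/2. \tag{10}$$
In particular, the delay in Lemma 8 adds at most $4/N$ to the ratio. It thus suffices to construct a plan that meets the hypotheses of that lemma.

*Case 1: $P\ge2h/3$, or $\theta\ge h(1-P)$, or $N\le m^2$.*

Take an optimal schedule with times $T_j$. Choose $\omega$ uniformly in $[0,1)$, and place phase boundaries at
$$\max(\theta,(l+\omega)h),\qquad l=1,\dots,m-1.$$
Discard empty phases, and let $x<1$ be the last boundary.

In each bounded phase, give each peer the volume that it receives there in the optimal schedule, cut off at a total of 1. Then increase these volumes to a maximal choice, subject to the plan constraints and to a total of at most 1 per peer. Let $q_j$ be the volume that peer $j$ still needs at time $x$. If $q_j>0$, then $x+q_jp_j\le T_j$.

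The last phase is chosen as follows.

- If every bounded phase has total rate $C$, then $\sum_jq_j=C(1-x)$. Use the rates $\min(D_j,q_j/(1-x))$.
- Otherwise some bounded phase has spare capacity. By maximality, all peers with $q_j>0$ have rate $D_j$ in that phase. Give them these rates in the last phase too.

Each peer now finishes by the first boundary at or after $T_j$, or by $\max(T_j,1)$ if there is no such boundary. Since $T_j\ge\theta$, raising boundaries to $\theta$ has not increased this bound. The expected delay of peer $j$ is therefore at most $f(T_j)$, where
$$f(t)=\begin{cases}3h/2-t,&0\le t\le h,\\ h/2,&h\le t\le1-h,\\ (1-t)-(1-t)^2/(2h),&1-h\le t\le1,\\0,&t\ge1.\end{cases}$$

The function $f$ is nonincreasing, and the $k$-th download time is at least $k/N$. Hence the mean of the $f(T_j)$ is at most
$$\int_0^1f=\frac h2+\frac{h^2}3.$$
At most $hN$ peers have $T_j<h$, so this mean is also at most $h/2+h(h-\theta)^+$.

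If $P\ge2h/3$, the first bound is at most $h(1+P)/2$. If $\theta\ge h(1-P)$, the second is at most $h/2+h^2P\le h(1+P)/2$. If $N\le m^2$, the first is at most $h/2+1/(3N)$. By (10), some $\omega$ gives a plan of cost at most $(1+h+2/(3N))\,\mathrm{OPT}$. Its first phase has length at least $\theta$, so Lemma 8 applies.

*Case 2: $P<2h/3$, $\theta<h(1-P)$, and $N>m^2$.*

Since $P<1$, we have $\sum_jD_j>N$. So there is a $z\in(0,1]$ with
$$\sum_j\frac1{\max(p_j,z)}=C. \tag{11}$$
Call peer $j$ *slow* if $p_j>z$. Let $Q$ be the sum of $p_j$ over the slow peers, and let $n$ be the number of other peers. Lemma 9 and (11) give
$$\mathrm{OPT}\ \ge\ Q+\sum_{p_j\le z}\frac{z+p_j}2\ \ge\ \frac{nz}2. \tag{12}$$

The arithmetic-harmonic mean inequality applied to (11) gives $nz+Q\ge N$. Since $Q\le NP<N/3$, it follows that $n\ge2N/3$ and $z\ge1-P$. With $\Delta=hz$, we obtain $\Delta>\theta$ and
$$\sum_{p_j\le z}p_j=NP-Q\le\frac{2h}3(N-Q)\le\frac23n\Delta. \tag{13}$$

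Divide $[0,z]$ into $m$ phases of length $\Delta$, and let the last one continue forever. Serve each slow peer at rate $D_j$ throughout.

For $2\le k\le m$, let class $k$ consist of the $n_k$ peers with $\lceil p_j/\Delta\rceil=k$. By (13), $\sum_k(k-1)n_k\le2n/3$. Starting at time 0, form $\lfloor m/k\rfloor$ consecutive runs of $k$ phases. Divide class $k$ among these runs as evenly as possible, with the larger groups first. Each of its peers receives volume $1/k$ in every phase of its run, which respects its downlink.

The total volume assigned to these classes is nonincreasing from phase to phase. In any phase, $m$ times this volume is at most
$$\sum_k\frac{m\,n_k}{k\lfloor m/k\rfloor}+m\ln m. \tag{14}$$
For $k\ge3$, the coefficient of $n_k$ is less than $2\le k-1$. For $k=2$ it is at most $3/2$, and it is at most $5/4$ when $m\ge4$. If $m\le31$, then (14) is at most $n+110$. If $m\ge32$, then $m\ln m\le m^2/9\le n/6$, and (14) is at most $5n/6+n/6=n$. So the classes use at most $(n+110)/m$ in each phase.

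The remaining peers have $p_j\le\Delta$. Take them one after another, and use them to fill the phases, from first to last, up to the volume $(n+110)/m$. A download may be split between phases. There is room for all of these peers, and their downlinks are respected.

The total volume of the $n$ non-slow peers is still nonincreasing from phase to phase. If $M_j$ denotes the mean time at which peer $j$ receives its unit of data, then $\sum_{p_j\le z}M_j\le nz/2$. A peer of class $k$ finishes at time
$$M_j+k\Delta/2\le M_j+(p_j+\Delta)/2.$$
A peer with $p_j\le\Delta$ finishes by $M_j+\Delta/2$, plus $\Delta$ for each phase boundary that its download spans. Each boundary is spanned by at most one such peer. By (12), the sum of all finishing times is therefore at most
$$Q+\sum_{p_j\le z}\frac{z+p_j}2+\frac{n\Delta}2+z\ \le\ \Big(1+h+\frac2n\Big)\mathrm{OPT}.$$

By (11), the total rate is at most $C+110/z\le(1+110/n)C$. Stretch time by the factor $1+110/n$ and divide the rates by the same factor. The result is a valid plan to which Lemma 8 applies. Since $n\ge2N/3$, its cost is at most $(1+h+O(1/N))\,\mathrm{OPT}$, with an absolute constant. ∎

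## VII. Conclusion

This paper quantifies the value of reallocation in coded P2P file transfer, for networks in which peers stay and have downlinks at least as large as their uplinks. A static allocation loses at most the factor $H_N$, and this is attained. With equal weights, $m$ phases lose $1+1/m$ in the worst case, up to $O(1/N)$. With arbitrary weights, every fixed guarantee requires a number of phases proportional to $\ln N$, and the function $\gamma$ gives the constant. In each case a client-server network is extremal, exactly for $m=1$ and to the stated accuracy otherwise.

Some questions remain. Theorem 2 does not cover $m=N^{1-o(1)}$. Most of the upper bounds start from an optimal dynamic schedule, so they do not give an efficient way to compute the best $m$-phase schedule for a given network. The tradeoff is also open when peers leave as soon as they finish.
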